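# A Polynomial Martingale Difference Divergence Matrix and the Exact Threshold for Recovering Nonlinear Factors from High-Dimensional Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In this article, we determine how long a $p$-variate stationary time series must be before its nonlinearly predictable linear combinations can be found. We consider a standardized, geometrically mixing factor model with a fixed number of factors, moments of all orders, and noise whose coordinates are iid with known law. The length $n$ lies between $p^{1+c}$ and $p^{1/c}$, and the factors may depend on the past of the whole series. For each degree $d\ge2$, we introduce a polynomial version of the martingale difference divergence matrix (MDDM) and derive its exact phase transition. Let $D\asymp p^d$ count the degree-$d$ monomials in a fixed number of lags. When $n\asymp\sqrt{pD}$, a direction of strength $\theta$ is recovered with limiting squared correlation $\{1-pD/(n\theta)^2\}_+$. For Gaussian noise and $\theta<1$, this is the exact minimax accuracy over all estimators, so the threshold $n=\sqrt{pD}/\theta\asymp p^{(d+1)/2}$ is sharp, including its constant. The original MDDM can need far more data. If the factors are serially uncorrelated, independent of the noise, and unpredictable below degree $d$, then all eigenvectors of the sample cumulative MDDM are asymptotically orthogonal to the loading space whenever $n=o(p^d)$.

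## 1. Introduction

Forecasting a long vector of time series is feasible only if few of its linear combinations need to be modeled. The search for these combinations goes back to Box and Tiao (1977). When predictability is linear, autocovariances identify them, and a high-dimensional theory is available; see Lam and Yao (2012) and Li, Wang, and Yao (2017).

White noise, however, can be predictable. Lee and Shao (2018) therefore proposed to discard only the combinations that are martingale differences, and introduced the MDDM to find them. Their theory holds for fixed $p$, and they left growing $p$ open. This raises two questions. Does the MDDM keep its nonlinear advantage in high dimension? How many observations does any method need to find a nonlinear factor?

We answer both in a standardized factor model with iid noise coordinates, under conditions (C1) and (C2) below. Predictability is measured by correlation with polynomials of degree $d\ge2$ in the recent past.

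1. A polynomial version of the MDDM has a phase transition at $n\asymp p^{(d+1)/2}$, and we obtain its limiting accuracy. Beyond that order, it consistently estimates the number and span of factors whose degree-$d$ strength is bounded below (Theorem 1).
2. For Gaussian noise, no estimator has better worst-case limiting accuracy, whatever its computational cost (Theorem 2).
3. For white-noise factors that evolve independently of the noise and first become predictable at degree $d$, the threshold of the original MDDM is $n\asymp p^d$ (Theorem 3).

A quadratic factor of the last kind thus requires order $p^2$ observations with the MDDM, while order $p^{3/2}$ suffices. The lower bound also shows that the predictable directions can be found at sample sizes where forecasting is still impossible (Remark 2).

Section 2 recalls the MDDM, and Section 3 defines the new matrix. Section 4 states the results and discusses related work. Section 5 concludes. Proofs are in the supplementary materials that follow it.

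We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms, and $\mathcal M(A)$ for the column space of $A$. The symbol $\lesssim$ hides constants free of $n$ and $p$. The integers $s,k_0\ge1$ and $d\ge2$ are fixed. We observe $Y_{1-k_0},\dots,Y_n\in\mathbb R^p$ and put
$$U_t=(Y_{t-1}^T,\dots,Y_{t-k_0}^T)^T\in\mathbb R^q,\qquad q=k_0p .$$
All limits are taken as $p\to\infty$ with $p^{1+c}\le n\le p^{1/c}$, for some fixed $c\in(0,1)$.

## 2. Review of the Martingale Difference Divergence Matrix

For square integrable $(V,U)$ with an independent copy $(V',U')$, Lee and Shao (2018) defined
$$\mathrm{MDDM}(V|U)=-E\{(V-EV)(V'-EV)^T|U-U'|\}.$$
This matrix is positive semidefinite, and $x$ lies in its null space exactly when $E(x^TV|U)=E(x^TV)$. Its sample version is
$$\mathrm{MDDM}_n(V|U)=-n^{-2}\sum_{t,t'=1}^n(V_t-\bar V)(V_{t'}-\bar V)^T|U_t-U_{t'}|.$$
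They estimate the loading space by the leading eigenvectors of one of the cumulative matrices
$$\hat\Gamma^{(1)}=\sum_{j=1}^{k_0}\mathrm{MDDM}_n(Y_t|Y_{t-j}),\qquad \hat\Gamma^{(2)}=\mathrm{MDDM}_n(Y_t|U_t).$$
For fixed $p$, under moment, mixing and eigenvalue separation conditions, they prove root-$n$ consistency for the pairwise version.

## 3. Polynomial Martingale Difference Divergence Matrix

Let $\nu$ be a fixed law on $\mathbb R$ with mean zero, unit variance, infinite support and all moments finite. It will be the law of a noise coordinate. Let $\pi_0=1,\pi_1,\dots$ be its orthonormal polynomials, which are the normalized Hermite polynomials when $\nu$ is normal. For a multi-index $\alpha$, put $h_\alpha(u)=\prod_{i\le q}\pi_{\alpha_i}(u_i)$, and let
$$h_d(u)=(h_\alpha(u))_{|\alpha|=d}\in\mathbb R^D,\qquad D=\binom{q+d-1}{d},\qquad H_d(u,v)=h_d(u)^Th_d(v).$$
The number $H_d(u,v)$ is the coefficient of $z^d$ in $\prod_i\sum_{j\le d}z^j\pi_j(u_i)\pi_j(v_i)$, so it can be computed in $O(q)$ operations.

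**Definition 1.** For a mean zero series, the polynomial MDDM of degree $d$ and its sample version are
$$\Psi_d=\mathrm{cov}\{Y_t,h_d(U_t)\}\,\mathrm{cov}\{Y_t,h_d(U_t)\}^T,\qquad 
\hat\Psi_d=\frac1{n^2}\sum_{t\ne t'}Y_tY_{t'}^TH_d(U_t,U_{t'}).$$

The same formula with degree one gives the population matrix of Lam and Yao (2012). The $h_\alpha$ span the polynomials, which immediately gives the following link with the MDDM.

**Lemma 1.** Let $Y_t$ have mean zero and all moments finite. The null space of $\Psi_1+\dots+\Psi_d$ consists of those $x$ for which $x^TY_t$ is uncorrelated with every polynomial in $U_t$ of degree at most $d$. If polynomials are dense in $L^2$ of the law of $U_t$, the common null space of all the $\Psi_j$ is that of $\mathrm{MDDM}(Y_t|U_t)$.

**Remark 1.** Euclidean distance gives a typical degree-$j$ feature a weight of order $p^{-j}$, up to a common factor. The sampling noise of the linear features then hides a signal of higher degree. Definition 1 removes that noise. It also omits the terms $t=t'$, whose sum has norm about $D/n$ and would dominate the signal when $n\ll D$.

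## 4. Dimension Reduction for Conditional Mean in Growing Dimension

### 4.1. Factor Model

**(C1)** $Y_t=AX_t+\epsilon_t$, where $(X_t,\epsilon_t)$ is strictly stationary and $A$ is $p\times s$ with $A^TA=I_s$. The vector $\epsilon_t$ has iid entries with law $\nu$ and is independent of $\{(X_u,\epsilon_u):u<t\}$. Moreover, $EY_t=0$ and $\mathrm{var}(Y_t)=I_p$.

**(C2)** There are constants $M_0,M_1,\dots$, free of $p$, such that $E|X_t|^r\le M_r$ for all $r\ge1$, and the $\beta$-mixing coefficients of $(Y_t)$ satisfy $\beta(j)\le M_0e^{-j/M_0}$.

The conditional mean of $Y_t$ given the past lies in $\mathcal M(A)$, and our target is $P=AA^T$. The factors may be conditionally heteroscedastic. They may depend on $\epsilon_t$ and on the entire past.

Standardization removes the information in the lag-zero covariance, which cannot distinguish a predictable direction from a noisy one. Any factor model whose noise is Gaussian, independent of the past, and has nonsingular covariance takes the form (C1) after centering and multiplication by $\mathrm{var}(Y_t)^{-1/2}$.

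### 4.2. Phase Transition and Optimality

The range of $\Psi_d$ lies in $\mathcal M(A)$. Let $a_1,\dots,a_s$ be an orthonormal eigenbasis of $\mathcal M(A)$ for $\Psi_d$, with eigenvalues $\theta_1\ge\dots\ge\theta_s\ge0$. Let $\hat\theta_1\ge\hat\theta_2\ge\cdots$ be the eigenvalues of $\hat\Psi_d$, and let $\hat P$ project onto its first $s$ eigenvectors. Define
$$\sigma=\sqrt{pD}/n .$$

**Theorem 1.** Assume (C1) and (C2).

(i) We have $\|\hat\Psi_d-\Psi_d\|=O_p(\sigma+\sqrt{p/n})$ and $\hat\theta_{s+1}\le\{2+o_p(1)\}\sigma$. Consequently, if $\sigma\to0$ and $\liminf\theta_s>0$, then $\hat s=\#\{j:\hat\theta_j>3\sigma\}$ equals $s$ with probability tending to one, and $\|\hat P-P\|=O_p(\sigma+\sqrt{p/n})$.

(ii) Suppose $\sigma\to\sigma_0\in(0,\infty)$ and $\theta_j/\sigma\to\lambda_j$ for $j\le s$. If $\lambda_j>1$, then in probability
$$\hat\theta_j/\sigma\to\lambda_j+\lambda_j^{-1},\qquad a_j^T\hat Pa_j\to1-\lambda_j^{-2}.$$
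If $\lambda_j\le1$, then $\hat\theta_j/\sigma\le2+o_p(1)$ and $a_j^T\hat Pa_j\to0$ in probability.

Let $\mathcal P(\theta)$ be the class of laws that satisfy (C1) and (C2) with standard normal $\nu$ and have $\theta_s\ge\theta$. We take the constants in (C2) large enough, depending only on $(s,k_0,d)$.

**Theorem 2.** Let $0<\theta<1$ and $\sigma\to\sigma_0\in(0,\infty)$. With the supremum taken over all estimators $\tilde P$ whose values are rank-$s$ orthogonal projections,
$$\sup_{\tilde P}\ \inf_{\mathcal P(\theta)}\ \frac1sE\,\mathrm{tr}(\tilde PP)\ \longrightarrow\ \Big(1-\frac{\sigma_0^2}{\theta^2}\Big)_+ .$$
The estimator $\hat P$ attains this limit.

Since $\|\tilde P-P\|_F^2=2s-2\,\mathrm{tr}(\tilde PP)$, this gives the exact asymptotic minimax risk. The estimator $\hat P$ does not use $\theta$.

**Remark 2.** Under the prior used to prove Theorem 2, the Bayes one-step forecast explains a variance of only $O(p/n)$, on average over $t\le n$; see (S.6) and (S.7). An oracle explains at least $s\theta$ in the limit. Hence the loading space can be estimated with accuracy close to one while the predictor remains unlearnable.

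For Gaussian noise, the standardization can be estimated.

**Corollary 1.** In the setting of Theorem 1(ii), let $\nu$ be normal and $(Y_t)$ serially uncorrelated. Suppose only $\Sigma^{1/2}Y_t$ is observed, for an unknown positive definite $\Sigma$. Let $\hat\Sigma$ be the second moment matrix of the first $\lfloor n/\log p\rfloor$ observations. Skip $\lceil\log^2p\rceil$ observations and multiply the rest by $\hat\Sigma^{-1/2}$. Compute $\hat\Psi_d$ from them, after subtracting from $H_d$ its sample average over $t\ne t'$. Then Theorem 1(ii) holds with $\hat\Sigma^{-1/2}\Sigma^{1/2}a_j$ in place of $a_j$.

### 4.3. The Sample Size Required by the MDDM

We now consider factors that follow their own dynamics, as in the examples of Lee and Shao (2018), and that autocovariances cannot detect.

**(C3)** $Y_t=AW_t+(I-P)\epsilon_t$, where $A^TA=I_s$ and all entries of $(\epsilon_t)$ are iid with law $\nu$. The stationary process $(W_t)$ is independent of $(\epsilon_t)$, and its law is free of $p$. It is geometrically $\beta$-mixing and serially uncorrelated, with mean zero, variance $I_s$ and all moments finite. Finally, $W_t$ is uncorrelated with all polynomials of degree less than $d$ in $w_t=(W_{t-1}^T,\dots,W_{t-k_0}^T)^T$.

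This condition implies (C1) and (C2), with $X_t=W_t-A^T\epsilon_t$.

**Theorem 3.** Assume (C3), and let $\hat\Gamma$ be $\hat\Gamma^{(1)}$ or $\hat\Gamma^{(2)}$.

(i) If $n/p^d\to0$, then $\sup|P\gamma|\to0$ in probability, where the supremum is over all unit eigenvectors $\gamma$ of $\hat\Gamma$.

(ii) Suppose each $x^TW_t$, $x\ne0$, is correlated with a degree-$d$ polynomial in $w_t$. For $\hat\Gamma^{(1)}$, suppose this polynomial can be taken to involve a single lag. Then $\liminf\theta_s>0$. If $n/p^d\to\infty$, the projection onto the first $s$ eigenvectors of $\hat\Gamma$ is consistent for $P$.

For such factors, throughout the range $p^{(d+1)/2}\ll n\ll p^d$, the matrix $\hat\Psi_d$ recovers the loading space and the eigenvectors of the MDDM miss it.

**Example 1.** Let $s=1$, $k_0=2$ and $W_t=(z_t+z_{t-1}z_{t-2})/\sqrt2$, with $z_t$ iid standard normal. This is white noise, and $E(W_tW_{t-1}W_{t-2})=2^{-3/2}$. The Lam–Yao population matrix is zero. The threshold is of order $p^2$ for $\hat\Gamma^{(2)}$ and $p^{3/2}$ for $\hat\Psi_2$.

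The lower bound in Theorem 2 uses factors driven by the past of the whole series. Within the smaller class (C3), the same exponent is a barrier for low-degree polynomial tests.

**Proposition 1.** Let $\nu$ be normal and $s=1$. There is a process $(W_t)$ satisfying (C3) and the single-lag condition in Theorem 3(ii) with the following property. Let $E_1$ refer to the model with $A$ uniform on the sphere, and $E_0$ to iid $N(0,I_p)$ data. If $n(k/p)^{(d+1)/2}\to0$, then $|E_1f-E_0f|\to0$, uniformly over polynomials $f$ in the data with degree at most $k$ and $\mathrm{var}_0(f)=1$.

### 4.4. Related Work and Practical Issues

Li, Wang, and Yao (2017) found the phase transition of sample autocovariances for linear factors, with $n\asymp p$. In growing dimension, Chang, Jiang, and Shao (2023) test the martingale difference hypothesis, and Lee and Li (2025) prove consistency for a component analysis based on the martingale difference divergence. These works do not determine thresholds for recovering nonlinear factors.

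Zhu et al. (2020) showed that distance covariance mainly measures linear dependence in high dimension. Ghorbani et al. (2021) established a $p^d$ barrier for kernel regression. Theorem 3 is a counterpart for the eigenvectors of the MDDM.

Our limiting formulas have the form familiar from spiked matrices (Baik, Ben Arous, and Péché 2005; Benaych-Georges and Nadakuditi 2011). The closest results concern a low-rank matrix plus iid noise with diverging aspect ratio. Ben Arous, Huang, and Huang (2023) and Feldman (2023) give the spectral transition, and Montanari and Wu (2022) give Bayes limits. They also show that one side of the matrix can be estimable while the other is not. Those results do not apply to $\sum_tY_th_d(U_t)^T$, whose $pD$ entries are polynomials in the same observations, each serving as both response and predictor.

Several ideas in our proofs are borrowed. Diagonal deletion is standard for unbalanced matrices (Cai et al. 2021). Combining Lindeberg exchange with Stahl's theorem is due to Tropp (2026), and universality for independent matrix sums is developed by Brailovskaya and van Handel (2024). Here the matrix is quadratic in dependent data, and second moments match only approximately. Our lower bound adapts the area argument of Deshpande and Montanari (2014), with time in place of the signal-to-noise ratio. Proposition 1 uses the moment matching of Diakonikolas, Kane, and Stewart (2017) in the framework of Kunisky, Wein, and Bandeira (2019).

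Computing $\hat\Psi_d$ takes $O(n^2p)$ operations, the same order as the MDDM. Theorem 3 does not conflict with the favorable large-$p$ simulations of Lee and Shao (2018). Their series are not standardized, and their factors are pervasive and autocorrelated.

## 5. Summary and Conclusion

Under (C1) and (C2), degree-$d$ predictable directions of fixed strength become recoverable at $n\asymp p^{(d+1)/2}$. For Gaussian noise, the polynomial MDDM attains the exact minimax accuracy. Under (C3), the original MDDM needs $n$ of order at least $p^d$.

The degree, the number of lags and the number of factors are fixed throughout, and the noise law is known. We do not treat general martingale difference noise or a data-driven choice of $d$ and $k_0$. Proposition 1 concerns polynomial tests and is not a hardness theorem for all algorithms.

## Supplementary Materials

### S.1. Conventions and Cited Results

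Write $\|Z\|_r$ for the $L^r$ norm of the Euclidean or Frobenius length of $Z$. Write $Z\prec y$ if $\|Z\|_r\le C_{r,\eta}p^\eta y$ for all $r\ge1$ and $\eta>0$. This relation is preserved by products and by maxima of polynomially many variables. Put
$$m=\lceil\log^2p\rceil,\qquad \tau(Q)=\sqrt p\,\|Q\|+\|Q\|_F,$$
and let $e$ have law $\nu^{\otimes q}$. Symbols introduced within a proof are local to it. We use the following known facts.

**(F1)** Stretches of $(Y_t,U_t)_{t\le n}$ separated by at least $m$ can be coupled with independent copies, outside an event of probability at most $n\beta(m-k_0)$ (Berbee 1979). This is smaller than every power of $p$. All variables below have polynomially bounded moments, so we treat such stretches as independent.

**(F2)** A vector-valued polynomial $f$ of bounded degree in iid $\nu$ variables satisfies $\|f\|_r\lesssim\|f\|_2$. This is hypercontractivity for the ensembles $\{1,\pi_1,\pi_2,\dots\}$ truncated at that degree (Mossel, O'Donnell, and Oleszkiewicz 2010).

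**(F3)** Let $S_i$ be polynomially many independent centered matrices of polynomial size. If $\|S_i\|\prec y$ and $\|\sum ES_iS_i^T\|+\|\sum ES_i^TS_i\|\le v^2$, then $\|\sum S_i\|\prec v+y$. For a centered Gaussian matrix, the bound is $v$. These follow from Tropp (2012) and truncation.

**(F4)** If $Z$ has at most $p$ rows and iid standard normal entries, and $Q$ is symmetric, then $\|ZQZ^T-(\mathrm{tr}\,Q)I\|\lesssim\sqrt p\,\tau(Q)$ with probability at least $1-e^{-p}$. This is the Hanson–Wright inequality applied on a net (Rudelson and Vershynin 2013).

**(F5)** For symmetric $M$ and $\Delta$, the function $u\mapsto\mathrm{tr}\,e^{M+u\Delta}$ is the Laplace transform of a positive measure on $[-\|\Delta\|,\|\Delta\|]$ (Stahl 2013).

### S.2. Moment Bounds

The lemmas in this section do not use the condition $\mathrm{var}(Y_t)=I_p$.

**Lemma 2.** Let $f(Y)$ be a vector-valued polynomial of bounded degree in boundedly many $Y_t$. Let $f(\epsilon)$ be the same polynomial evaluated at the corresponding $\epsilon_t$.

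(a) $\|f(Y)\|_r\lesssim\|f(\epsilon)\|_2$, and $\|f(Y)-Ef(Y)\|_r\lesssim\|\nabla f(\epsilon)\|_2\lesssim\|f(\epsilon)\|_2$.

(b) The matrix $C=Eh_d(U_t)h_d(U_t)^T$ satisfies $\|C\|\lesssim1$ and $\|C-I\|_F^2\lesssim D/p$. Moreover, for $t\ne t'$,
$$\|\nabla h_d(e)\|\prec\sqrt{D/p},\qquad |h_d(U_t)|^2-D\prec D/\sqrt p,\qquad H_d(U_t,U_{t'})\prec\sqrt D .$$

*Proof.* (a) On univariate polynomials of bounded degree, $\mathrm{var}_\nu f$ and $E_\nu(f')^2$ are equivalent quadratic forms, since both vanish exactly on constants. Apply this one coordinate at a time and expand in product orthonormal polynomials. This gives $\|\nabla f(\epsilon)\|_2\asymp\|f(\epsilon)-Ef(\epsilon)\|_2$. In particular, derivatives in unit directions are bounded operators on these polynomials.

Taylor's formula writes $f(Y)-f(\epsilon)$ as a bounded number of terms. Each is a monomial in the $X_t$ times an iterated derivative of $f$ along columns of $A$. Hölder's inequality and (F2) give
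$$\|f(Y)-f(\epsilon)\|_r\lesssim\max_a\|\partial_af(\epsilon)\|_2,\tag{S.1}$$
where $\partial_a$ differentiates one argument along one column of $A$. The first claim follows. Applying it to $f-Ef(\epsilon)$ gives the second.

(b) Part (a) gives $\|C\|\lesssim1$. For a unit vector $x$,
$$|\nabla h_d(e)x|^2\le d\sum_ix_i^2\sum_{|\alpha|=d}(\partial_ih_\alpha(e))^2,$$
and each inner sum has $O(D/p)$ nonzero terms. This proves the gradient bound. With (S.1), it also shows that replacing $Y$ by $\epsilon$ changes $h_d(U_t)$ by $O(\sqrt{D/p})$ in $L^2$. The inequality $\|Eab^T\|_F\le\|a\|_2\|Ebb^T\|^{1/2}$ now bounds $\|C-I\|_F$. Hence $\mathrm{tr}\,C=D+O(D/\sqrt p)$, and (a) bounds the fluctuation of $|h_d(U_t)|^2$.

For the last claim, (a) lets us replace $Y$ by $\epsilon$. Then $h_\alpha(U_t)h_\alpha(U_{t'})$ is a product of independent factors, one for each of the $p$ component series. Each nontrivial factor has mean zero, because its latest variable occurs in exactly one $\pi_j$ with $j\ge1$. Terms involving different sets of component series are therefore orthogonal. Each set corresponds to $O(1)$ multi-indices, so the second moment is $O(D)$. ∎

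From now on, $h$ lists all $h_\alpha$ with $|\alpha|$ below a fixed bound. Put
$$h_t=h(U_t),\qquad \mu=EY_th_t^T,\qquad Z_t=Y_th_t^T-\mu .$$
Then $\mu=P\mu$, and $\|\mu\|$, $|Eh_t|$ and $\|Eh_th_t^T\|$ are bounded. Cut time into consecutive *cells* of length $m$. Call $(t,t')$ *far* if its two cells are distinct and not adjacent.

**Lemma 3.** Let $I,I'\subset\{1,\dots,n\}$ have at least $p$ elements. Let $Q$, $\Lambda$ and $|c_t|\le1$ be deterministic, with $\Lambda$ symmetric. Then
$$\Big\|\sum_{t\in I}c_tZ_tQ\Big\|\prec\sqrt{|I|}\,\tau(Q),\qquad 
\Big\|\sum_{(t,t')\in I\times I'\ \mathrm{far}}Z_t\Lambda Z_{t'}^T\Big\|\prec\sqrt{p|I||I'|}\,\tau(\Lambda).$$
Also, $\|n^{-1}\sum_tY_tY_t^T-\mathrm{var}(Y_t)\|\prec\sqrt{p/n}$.

*Proof.* Split the first sum into residue classes modulo $m$. By Lemma 2, each summand has norm $\prec\sqrt p\|Q\|_F$, and its two variance matrices have norms $O(\|Q\|_F^2)$ and $O(p\|Q\|^2)$. Apply (F1) and (F3). The sample covariance is treated in the same way.

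For the second sum, attach iid fair bits $\delta_i$ to the cells. Let $S$ be the union of the cells with $\delta_i=\delta_{i+1}=1$, and $S'$ the union of those with $\delta_i=\delta_{i+1}=0$. A pair lies in $S\times S'$ with probability $1/16$ if it is far, and zero otherwise. Thus the sum equals
$$16\,E_\delta\Big(\sum_{I\cap S}Z_t\Big)\Lambda\Big(\sum_{I'\cap S'}Z_{t'}\Big)^T.$$
Given the bits, the two sums are independent by (F1). Apply the first bound twice, noting that $\tau(Q)\le2\sqrt p\|Q\|$ when $Q$ has $p$ columns. ∎

### S.3. Gaussian Comparison

Let $K(u,v)=h(u)^T\Lambda h(v)$, where $\Lambda$ is deterministic and symmetric. We impose four conditions:

- **(K1)** $\tau(\Lambda)\prec1$.
- **(K2)** $\|\Lambda\nabla h(e)\|\prec p^{-1/2}$.
- **(K3)** $K(U_t,U_{t'})\prec1$ for $t\ne t'$.
- **(K4)** $\|\Lambda E(h_{t'}Y_t^T)\|\prec p^{-3/4}$ for $t>t'$.

Let $\ell\asymp p^{c/20}$ be a multiple of $m$. Let $G$ be a centered Gaussian matrix with
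$$EG_{ia}G_{jb}=\frac1\ell\sum_{t,t'=1}^{\ell}E(Y_{ti}Y_{t'j})\,E(h_{ta}h_{t'b}),$$
and set $\mathcal W=\mathcal W(G)=p^{-1/2}(G\Lambda G^T-EG\Lambda G^T)$.

**Proposition 2.** Under (C1), (C2) and (K1)–(K4),
$$\frac1{n^2}\sum_{t\ne t'}Y_tY_{t'}^TK(U_t,U_{t'})=\{1+O(\ell/n)\}\mu\Lambda\mu^T+L+L^T+\frac{\sqrt p}{n}\{N+o_p(1)\},\tag{S.2}$$
where $L=LP$ and $\|L\|=O_p(\sqrt{p/n}\,\|\Lambda\mu^T\|)$. For any deterministic symmetric matrices $M_*$, and any bounded $\chi$ with two bounded derivatives,
$$E\chi\{\lambda_{\max}(M_*\pm N)\}-E\chi\{\lambda_{\max}(M_*\pm\mathcal W)\}\to0 .$$

*Proof. Step 1: decomposition.* Choose as many blocks $I_1,\dots,I_J$ of length $\ell$ as possible, separated by single cells. Put $n'=J\ell$. There are $O(nm/\ell)$ leftover indices.

Discard the pairs $t\ne t'$ that are not far or that lie in one block. They form a band of width $O(\ell)$, so their contribution is at most a constant times
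$$n^{-2}\Big\|\sum_tY_tY_t^T\Big\|\,\ell\max_{t\ne t'}|K(U_t,U_{t'})|\prec\ell/n .$$

In the remaining pairs, substitute $Y_th_t^T=\mu+Z_t$. This produces the first term of (S.2), and $L=n^{-1}\sum_tc_tZ_t\Lambda\mu^T$ with deterministic $c_t\in[0,1]$. The covariance inequality for mixing sequences, applied to the $ps$ entries of $LA$, gives $E\|L\|_F^2\lesssim(p/n)\|\Lambda\mu^T\|^2$.

By Lemma 3, the quadratic terms with a leftover index contribute $\prec\ell^{-1/2}\sqrt p/n$. The other quadratic terms sum to $(n'/n)(\sqrt p/n)N$, where
$$N=p^{-1/2}\sum_{i\ne j}S_i\Lambda S_j^T,\qquad S_i=(n')^{-1/2}\sum_{t\in I_i}Z_t .$$
Lemma 3 gives $\|N\|\prec1$, which proves (S.2). By (F1), we take the $S_i$ to be independent.

*Step 2: one exchange.* Replace the $S_i$, one at a time, by $G_i/\sqrt J$, where the $G_i$ are independent copies of $G$. At step $i$, let $T$ be the sum of the other current blocks, and put $V=T\Lambda$. The terms involving block $i$ are
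$$\Delta=p^{-1/2}(S_iV^T+VS_i^T).$$
Let $\Delta^\circ$ be their replacement.

The two variance matrices of $GQ$ have norms $O(\ell\,\tau(Q)^2)$. Hence Lemma 3 and (F3) give $\|TQ\|\prec\sqrt\ell\,\tau(Q)$. By (K1), (K2) and (K4),
$$\kappa:=1+\|V\|+\{E_e\|V\nabla h(e)\|^4\}^{1/4}+p^{1/4}\max_{0<t-t'\le\ell}\|VE(h_{t'}Y_t^T)\|\prec\sqrt\ell .$$

Condition on the other blocks and put $v_t=Vh_t$. For unit $x$, Lemma 2 gives $\|x^TY_t\|_r\lesssim1$ and $\|x^Tv_t\|_r\lesssim\kappa$. Therefore
$$\|x^T\Delta x\|_r\lesssim\frac{\ell\kappa}{\sqrt{np}},\qquad\|\Delta x\|_r\lesssim\frac{\ell\kappa}{\sqrt n},\qquad\|\Delta\|_r\lesssim\ell\kappa\sqrt{\frac pn}.\tag{S.3}$$
The matrix $G_i/\sqrt J$ has the covariance of $(n')^{-1/2}\sum_{t\in I_i}Y_t\tilde h_t^T$, where $(\tilde h_t)$ is an independent copy of $(h_t)$. By Gaussian moment equivalence, (S.3) also holds for $\Delta^\circ$.

*Step 3: second moments.* Define $\mathcal D(H)=E\Delta H\Delta-E\Delta^\circ H\Delta^\circ$. We claim that, for all complex $H$,
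$$\|\mathcal D(H)\|\le\eta\|H\|,\qquad\eta\lesssim\ell^2\kappa^4p^{-1/4}/n.\tag{S.4}$$
Let $\|H\|\le1$, and let $x,y$ be real unit vectors. Up to a centering term $O(\ell^2\kappa^2)$, the quantity $n'p\,x^TE(\Delta H\Delta)y$ is the sum over $t,t'\in I_i$ of
$$E[(x^TY_t\,y^TY_{t'})(v_t^THv_{t'})]+E[(x^Tv_t\,y^Tv_{t'})(Y_t^THY_{t'})]$$
$$+\,E[(x^TY_t\,y^Tv_{t'})(v_t^THY_{t'})]+E[(x^Tv_t\,y^TY_{t'})(Y_t^THv_{t'})].$$
By the gradient bound in Lemma 2(a), each factor containing $H$ has standard deviation $O(\kappa^2\sqrt p)$. Thus each expectation equals the product of the expectations of its two factors, up to $O(\kappa^4\sqrt p)$. The first two products are exactly the corresponding terms for $\Delta^\circ$.

Consider the third product. If $t>t'$, its factors are $O(\kappa p^{-1/4})$ and $O(\kappa p)$. If $t\le t'$, then $\epsilon_{t'}$ is independent of $v_t$. The matrix $EY_{t'}v_t^T$ then has rank at most $s$, and both factors are $O(\kappa)$. The fourth product is symmetric to the third.

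For $\Delta^\circ$, the third term is $x^TE(Y_tY_{t'}^T)H^TE(v_tv_{t'}^T)y=O(\kappa^2)$, and the fourth is similar. Summing over the $\ell^2$ pairs proves (S.4).

The map $\mathcal D$ is self-adjoint for the trace pairing. By duality and Riesz–Thorin interpolation, (S.4) holds in every Schatten norm. Hölder's inequality then gives, for positive definite $\rho$ with unit trace,
$$|\mathrm{tr}\{\rho^u\mathcal D(\rho^{1-u})\}|\le\eta,\qquad0\le u\le1.\tag{S.5}$$

*Step 4: smoothing.* Let $f(M)=m^{-1}\log\mathrm{tr}\,e^{mM}$, which is within $(\log p)/m$ of $\lambda_{\max}(M)$. Take $M$ to be $M_*$ plus all current terms not involving block $i$, and put $\rho=e^{mM}/\mathrm{tr}\,e^{mM}$.

By (F5), $f(M+\Delta)-f(M)=m^{-1}\log\mathbb Ee^\zeta$ for an auxiliary variable $\zeta$ with $|\zeta|\le m\|\Delta\|$. Differentiating the Laplace transform gives
$$\mathbb E\zeta=m\,\mathrm{tr}(\rho\Delta),\qquad\mathbb E\zeta^2=m^2\mathcal Q(\Delta),\qquad
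\mathcal Q(\Delta):=\int_0^1\mathrm{tr}(\rho^u\Delta\rho^{1-u}\Delta)\,du\le\mathrm{tr}(\rho\Delta^2).$$
By (S.3), $m\|\Delta\|\le1$ outside an event whose probability is smaller than every power of $p$. When $m\|\Delta\|\le1$, scalar Taylor expansions give
$$\chi\{f(M+\Delta)\}=\chi\{f(M)\}+\chi'\{f(M)\}\Big\{\mathrm{tr}(\rho\Delta)+\frac m2\mathcal Q(\Delta)\Big\}+O\big(m\{\mathrm{tr}(\rho\Delta)\}^2+m^2\|\Delta\|\,\mathrm{tr}(\rho\Delta^2)\big).$$
The same expansion holds for $\Delta^\circ$.

The linear terms have conditional mean zero. The means of $\mathcal Q(\Delta)$ and $\mathcal Q(\Delta^\circ)$ differ by at most $\eta$, by (S.5). Bound the remainders by (S.3) in an eigenbasis of $\rho$. Summing over $J\le n/\ell$ exchanges and using $\kappa\prec\sqrt\ell$, the total error is
$$\prec\ell^3p^{-1/4}+\ell^{7/2}\sqrt{p/n},$$
which decays as a power of $p$.

After all exchanges, $N$ has become $\mathcal W(J^{-1/2}\sum_iG_i)-J^{-1}\sum_i\mathcal W(G_i)$. The first term has the law of $\mathcal W$. To bound the second, note that for an independent copy $G'$, the matrix $G\Lambda G^T-G'\Lambda G'^T$ is the symmetric part of $(G+G')\Lambda(G-G')^T$. The matrices $G\pm G'$ are independent. Two applications of (F3), followed by Jensen's inequality, give $\|\mathcal W\|\prec\ell$. By (F3), the second term has norm $\prec\ell/\sqrt J$, which is negligible.

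The claim for $-N$ follows on replacing $\Lambda$ by $-\Lambda$. ∎

We next convert this comparison into information on eigenvectors. Let $\omega$ be a compactly supported probability measure on $(-\infty,z_0]$, and put $g(z)=\int(z-y)^{-1}d\omega(y)$. Call $N$ *$\omega$-isotropic beyond $z_0$* if, for all $z>z_0$ and all deterministic sequences of unit vectors $x$,
$$\Pr\{\lambda_{\max}(N)<z\}\to1,\qquad x^T(z-N)^{-1}x\to g(z)\ \text{ in probability}.$$

**Lemma 4.** This property is unaffected by perturbations of norm $o_p(1)$. Under Proposition 2, it passes from $\mathcal W$ to $N$.

*Proof.* For $z'>\lambda_{\max}(N)$ and $b>0$, we have $\lambda_{\max}(N+bxx^T)<z'$ exactly when $b\,x^T(z'-N)^{-1}x<1$. The function $g$ is continuous, positive and strictly decreasing on $(z_0,\infty)$. The property is therefore equivalent to
$$\lambda_{\max}\{N+xx^T/g(z)\}\to z\quad\text{in probability, for all }z>z_0\text{ and all such }x.$$
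Both claims follow. ∎

An orthogonally invariant matrix has this property if its empirical spectral law tends to $\omega$ and its norm is at most $z_0+o_p(1)$. Indeed, a bounded quadratic form at a uniform unit vector concentrates around the normalized trace.

### S.4. Proof of Theorem 1

Let $\Pi_j$ project onto the degree-$j$ coordinates of $h$, and take $\Lambda=\Pi_d/\sqrt D$. Since $D\gtrsim p^2$, Lemma 2 verifies (K1)–(K4). Multiplying (S.2) by $\sqrt D$ gives
$$\hat\Psi_d=\Psi_d+\tilde L+\tilde L^T+\sigma\{N+o_p(1)\},\qquad\tilde L=\tilde LP,\quad\|\tilde L\|=O_p(\sqrt{p/n}).$$

*Identification of $\mathcal W$.* Keep only the degree-$d$ columns of $G$. Each autocovariance $\Sigma_j=EY_tY_{t-j}^T$ with $j\ne0$ has rank at most $s$. Let $\mathcal E$ be the span of their row and column spaces for $0<|j|<\ell$, so that $\dim\mathcal E\le2s\ell$.

In a basis adapted to $\mathcal E\oplus\mathcal E^\perp$, the matrix $G$ has independent row blocks $G_1$ and $G_2=Z_2C^{1/2}$, where $Z_2$ is standard Gaussian. We treat the blocks of $\mathcal W$ in turn.

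- Since $\tau(C-I)=o(\sqrt D)$, (F4) shows that the $(2,2)$ block is $(pD)^{-1/2}(Z_2Z_2^T-DI)+o_p(1)$.
- The covariance operator of $G_1$ has norm $O(\ell)$. Entries of $G_1G_1^T$ and $G_1CG_1^T$ thus have standard deviation $O(\ell\sqrt D)$. The $(1,1)$ block is therefore $O_p(\ell^2/\sqrt p)=o_p(1)$.
- The $(2,1)$ block is $p^{-1/2}Z_2F^T$, with $F=G_1C^{1/2}/\sqrt D$.

For $C_j=Eh_d(U_t)h_d(U_{t-j})^T$, Lemma 2 gives $\mathrm{tr}(CC_j^T)/D=1_{\{j=0\}}+O(p^{-1/2})$. Consequently,
$$EFF^T=\sum_{|j|<\ell}\Big(1-\frac{|j|}\ell\Big)\frac{\mathrm{tr}(CC_j^T)}D\,\Sigma_j|_{\mathcal E}=I+O(\ell/\sqrt p),$$
and $\|FF^T-I\|=o_p(1)$. The $(2,1)$ block is thus $p^{-1/2}Z_2O^T+o_p(1)$, where $O$ has orthonormal rows and is independent of $Z_2$.

The law of $(Z_2Z_2^T,Z_2O^T)$ does not depend on $O$. The same reduction applies to $(pD)^{-1/2}(ZZ^T-DI)$ for a standard Gaussian $p\times D$ matrix $Z$. So the two matrices agree in law up to perturbations of norm $o_p(1)$.

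The latter matrix is orthogonally invariant. As $D/p\to\infty$, its spectral law tends to the semicircle law on $[-2,2]$ (Bai and Yin 1988), and its norm is at most $2+o_p(1)$ (Davidson and Szarek 2001). By Proposition 2 and Lemma 4, $\|N\|\le2+o_p(1)$, and $N$ is isotropic beyond $2$ with $g(z)=(z-\sqrt{z^2-4})/2$.

*Part (i).* The norm bound is immediate. On compressing to $\mathcal M(A)^\perp$, the terms $\Psi_d$ and $\tilde L+\tilde L^T$ vanish. Interlacing then bounds $\hat\theta_{s+1}$. The remaining claims follow from the Weyl and Davis–Kahan inequalities.

*Part (ii).* Rotate $A$ so that its columns are the $a_j$, and put $\Theta=\mathrm{diag}(\lambda_j)$. Then $M:=\hat\Psi_d/\sigma=N'+A\Theta A^T$, with $N'$ isotropic beyond $2$. Polarization gives $A^T(z-N')^{-1}A\to g(z)I_s$ for $z>2$.

When $z>\lambda_{\max}(N')$, the number of eigenvalues of $M$ above $z$ equals the number of eigenvalues of $\Theta^{1/2}A^T(z-N')^{-1}A\Theta^{1/2}$ above one. Since $g(2)=1$ and $g(\lambda+\lambda^{-1})=\lambda^{-1}$ for $\lambda>1$, the eigenvalue claims follow.

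The Woodbury identity gives $a_j^T(z-M)^{-1}a_j\to g(z)/\{1-\lambda_jg(z)\}$ for all large $z$. Thus the spectral measure of $M$ at $a_j$ converges weakly in probability. Its limit has density
$$\frac{\sqrt{4-y^2}}{2\pi(1+\lambda_j^2-\lambda_jy)}\quad\text{on }[-2,2],$$
together with an atom of mass $1-\lambda_j^{-2}$ at $\lambda_j+\lambda_j^{-1}$ if $\lambda_j>1$.

Fix $\delta>0$ so that $2+\delta$ lies below all these atoms. With probability tending to one, every eigenvalue above $2+\delta$ is among the first $s$. Each other eigenvector carries mass $o_p(1)$, uniformly, because the limit has no atom in $(-\infty,2+\delta]$. This gives the limit of $a_j^T\hat Pa_j$. ∎

### S.5. Proof of Theorem 2

Put $a(x)=(1-x^{-2})_+$. Theorem 1(ii) holds along every sequence of laws, and the $\theta_j$ are bounded. Passing to subsequences shows that $\hat P$ has worst-case limiting accuracy at least $a(\theta/\sigma_0)$. We prove the converse.

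*Step 1: a prior.* Fix $\rho\in(\theta,1)$. Let $(A,B)$ be a Haar orthogonal matrix. Let $\xi_t\in\mathbb R^{p-s}$ and $\zeta_t\in\mathbb R^s$ be independent standard Gaussian sequences. Let $y_t\in\mathbb R^{D'}$ list an orthonormal basis of degree-$d$ spherical harmonics, evaluated at the direction of $(\xi_{t-1},\dots,\xi_{t-k_0})$. Then
$$Ey_t=0,\qquad Ey_ty_t^T=I,\qquad|y_t|^2=D',\qquad D'/D\to1.$$
Let $F$ be $s\times D'$ with iid $N(0,1/D')$ entries, and set
$$Y_t=A(\sqrt\rho\,Fy_t+\sqrt{1-\rho}\,\zeta_t)+B\xi_t .$$

Given $(A,B,F)$, this is a $k_0$-dependent factor model with $\epsilon_t=A\zeta_t+B\xi_t$. Let $R$ be the length of $(\xi_{t-1},\dots,\xi_{t-k_0})$, which is independent of $y_t$. The entries of $R^dy_t/\|R^d\|_2$ are orthonormal homogeneous harmonic polynomials, so they lie in the span of $h_d(U_t)$. Hence (F2) gives $\|x^Ty_t\|_r\lesssim|x|$. Since $ER^d/\|R^d\|_2\to1$, we also obtain
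$$\Psi_d\succeq\{\rho-o(1)\}AFF^TA^T.$$

If $F$ is replaced by $\tilde F=(FF^T)^{-1/2}F$, the law belongs to $\mathcal P(\theta)$ for large $p$. The expected Kullback–Leibler divergence between the two conditional laws of the data is $O(nE\|F-\tilde F\|_F^2)=O(n/D)$. This tends to zero when $n\asymp\sqrt{pD}$. Every estimator therefore has the same Bayes accuracy under both priors, up to $o(1)$. We work with Gaussian $F$.

Let $\mathcal F_j=\sigma(Y_{1-k_0},\dots,Y_j)$, and define
$$M_j=E(P|\mathcal F_j),\qquad Q_j=s^{-1}E\|M_j\|_F^2,\qquad n_x=\lfloor x\sqrt{pD}/\rho\rfloor .$$
The sequence $Q_j\in[0,1]$ is nondecreasing. By Cauchy–Schwarz, any $\mathcal F_j$-measurable estimator has Bayes accuracy at most $\sqrt{Q_j}$.

By Helly's theorem, every subsequence has a further subsequence along which $Q_{n_x}\to Q(x)$ for all $x>0$. Theorem 1 gives $Q(x)\ge a(x)^2$. We show that equality holds. To this end, let $\mathcal K_x$ be the Kullback–Leibler divergence of the marginal law of the data up to time $n_x$ from the iid standard Gaussian law.

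*Step 2: an upper bound on $\mathcal K_x$.* Write $n=n_x$ in this step. Given $A$, $B$ and all $\xi_t$, the $s$ component series of $A^TY_t$ are independent $N(0,I+\Xi)$ vectors. Here $\Xi\succeq-\rho I$ has zero diagonal and off-diagonal entries $\rho\,y_t^Ty_{t'}/D'$.

By the addition formula, $y_t^Ty_{t'}/D'$ is a normalized Gegenbauer polynomial at the cosine $r$ between the two lag vectors. Laplace's integral representation bounds it by a constant times $(|r|+p^{-1/2})^d$. Thus each entry of $\Xi$ is $O(D^{-1/2})$ in $L^4$. For indices at least $k_0$ apart, the $y_t$ are independent. Separating these index tuples from the others gives
$$E\,\mathrm{tr}\,\Xi^2=px^2\{1+o(1)\},\qquad E\,\mathrm{tr}\,\Xi^4\lesssim n^4/D^3+n^3/D^2=o(p).$$
By Cauchy–Schwarz, $E\,\mathrm{tr}|\Xi|^3=o(p)$. Given $(A,B)$, the divergence is therefore at most
$$-\tfrac s2E\log\det(I+\Xi)\le spx^2/4+o(p).$$
The quantity $\mathcal K_x$ equals this conditional divergence minus the mutual information $\mathcal I$ between $(A,B)$ and the data.

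We bound $\mathcal I$ using $\hat P$. Put $b=(p-2s)/2$ and $\phi=-b\log\det(I_s-A^T\hat PA)$. If $A$ were independent of $\hat P$, the determinant would have Wilks' distribution. That is the law of a product of independent $\mathrm{Beta}\{(p-s-i+1)/2,s/2\}$ variables, $i\le s$ (Anderson 2003, sec. 8.4). The Beta integral would then give $Ee^\phi\le p^{O(1)}$.

The variational formula for relative entropy now gives $\mathcal I\ge E\phi-O(\log p)$ under the actual joint law. By Jensen's inequality,
$$E\phi\ge-bs\log\{1-s^{-1}E\,\mathrm{tr}(\hat PP)\}.$$
For $x>1$, Theorem 1 yields $\mathcal I\ge sp\{\log x-o(1)\}$. Hence
$$\mathcal K_x\le sp\{x^2/4-\log x+o(1)\}.\tag{S.6}$$

*Step 3: a lower bound on $\mathcal K_x$.* A law with mean $v$ has divergence at least $|v|^2/2$ from $N(0,I)$. The chain rule gives
$$\mathcal K_x\ge\frac12\sum_{t=1}^{n_x}E|E(Y_t|\mathcal F_{t-1})|^2.\tag{S.7}$$

Fix $\delta>0$. For $j\ge n_\delta$ with $t=j+2k_0+1\le n_x$, define
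$$R_j=\sum_{i=1}^jY_ih_d(U_i)^T,\qquad g_t=M_jR_jh_d(U_t).$$
The vector $g_t$ is $\mathcal F_{t-1}$-measurable. Given the parameters, $(Y_t,U_t)$ is independent of $\mathcal F_j$. With $\mu_d=EY_th_d(U_t)^T$ and $C$ computed given the parameters,
$$EY_t^Tg_t=E\,\mathrm{tr}(M_jR_j\mu_d^T),\qquad E|g_t|^2\le E\big(\|M_j\|_F^2\,\|R_jC^{1/2}\|^2\big).$$

Outside an event of exponentially small probability, $\|FF^T-I\|\le p^{-1/2}$. On this set, Lemmas 2 and 3 hold conditionally, with uniform constants. Lemma 3 gives $\|R_j\mu_d^T-j\Psi_d\|\prec\sqrt{jp}$. Since $M_j\succeq0$, $\mathrm{tr}\,M_j=s$ and $E\,\mathrm{tr}(M_jP)=sQ_j$, we get
$$EY_t^Tg_t\ge sj\{\rho Q_j-o(1)\}.$$

Next, $R_jR_j^T=\sum_{i\le j}|h_d(U_i)|^2Y_iY_i^T+j^2\hat\Psi_d$, with $\hat\Psi_d$ computed from $j$ observations. The decomposition in Step 1 of Proposition 2, with Lemma 3 applied to $L$, gives $\|\hat\Psi_d\|\prec1$. The two lemmas then give
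$$\|R_j\|^2\le jD(1+r_j)\ \text{ with }r_j\prec p^{-1/4},\qquad \|R_j(C^{1/2}-I)\|\prec j+\sqrt j(\sqrt p+\sqrt{D/p}).$$
The last bound is $O(p^{-1/4}\sqrt{jD})$. Thus $E|g_t|^2\le sjD\{Q_j+o(1)\}$, uniformly in $j$. It follows that
$$E|E(Y_t|\mathcal F_{t-1})|^2\ge\frac{2\rho}DEY_t^Tg_t-\frac{\rho^2}{D^2}E|g_t|^2\ge\frac{s\rho^2j}D\{Q_j-o(1)\}.$$
Sum over $j$, pass to the limit, and let $\delta\downarrow0$. This gives
$$\liminf\frac{\mathcal K_x}{sp}\ge\frac12\int_0^xyQ(y)\,dy .$$

*Step 4: comparison.* For $x>1$, direct integration gives
$$\int_0^xy\,a(y)^2\,dy=\frac{x^2}2-2\log x-\frac1{2x^2}.$$
Combining this with Step 3 and (S.6),
$$\int_0^xy\{Q(y)-a(y)^2\}\,dy\le\frac1{2x^2}.$$
The integrand is nonnegative, so letting $x\to\infty$ shows that $Q=a^2$ almost everywhere. Since $Q$ is monotone and $a$ is continuous, equality holds everywhere.

The sample size in the theorem corresponds to $x\to\rho/\sigma_0$. The limiting minimax accuracy is therefore at most $a(\rho/\sigma_0)$. Let $\rho\downarrow\theta$. ∎

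### S.6. Proof of Theorem 3

We first treat $\hat\Gamma^{(2)}$.

*Step 1: reduction to a polynomial kernel.* Write
$$-|u-v|/\sqrt2=-\sqrt{q(1+x)},\qquad x=|u-v|^2/(2q)-1.$$
Let $K_*$ be this kernel, centered in both arguments under the law of $U_t$. Euclidean distance is of negative type, so $K_*(u,v)=\langle\Phi(u),\Phi(v)\rangle$ for a Hilbert-valued $\Phi$ with $E\Phi(U_t)=0$.

Lemma 2 gives $x\prec p^{-1/2}$, both at $(U_t,U_{t'})$ with $t\ne t'$ and at independent copies. Hence $K_*(U_t,U_t)-\sqrt q\prec1$.

We have $\hat\Gamma^{(2)}/\sqrt2=RR^*$, where
$$R=R_0-\bar Y\otimes\bar\Phi,\qquad R_0=n^{-1}\sum_tY_t\otimes\Phi(U_t).$$
Splitting into residue classes gives $|\bar Y|^2=O_p(mp/n)$ and $|\bar\Phi|^2=O_p(m\sqrt q/n)$. Thus
$$\|RR^*-R_0R_0^*\|=o_p(\|R_0\|^2+\sqrt p/n).$$
By Lemma 3, the terms $t=t'$ of $R_0R_0^*$ sum to $(\sqrt q/n)\{I+o_p(1)\}$.

In the other terms, replace $\sqrt{1+x}$ by its Taylor polynomial of a large fixed degree $b$, and call the resulting centered kernel $K$. The Taylor remainder is $O(|x|^{b+1})$ on all of $[-1,\infty)$. Since $n\le p^{1/c}$, the replacement error is negligible for large $b$.

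*Step 2: conditions (K1)–(K4).* After centering, the linear Taylor term is $u^Tv/(2\sqrt q)$. The higher terms have norm $O(p^{-1/2})$ in $L^2(\nu^{\otimes2q})$. Centering multiplies their coefficient matrix on each side by a bounded matrix, because $|Eh_t|\lesssim1$. Therefore
$$\Lambda=\Pi_1/(2\sqrt q)+\Lambda_2,\qquad\|\Lambda_2\|_F\lesssim p^{-1/2}.$$
This gives (K1) and, by Lemma 2(a) and (F2), also (K2). Condition (K3) follows from $x\prec p^{-1/2}$.

Let $w,w'$ be the coordinates of $u,v$ along $A$. Then $x=x_0+|w-w'|^2/(2q)$, where $x_0$ depends only on the complementary coordinates. Before centering, the polynomial kernel equals
$$K_0(u,v)=\sqrt q\sum_{j\le b}c_j(x_0)(2q)^{-j}|w-w'|^{2j},\qquad c_j(x_0)=-\binom{1/2}{j}+O(p^{-1/2}),\tag{S.8}$$
with the error measured in any $L^r$.

Consider the function $v\mapsto EW_tK_0(U_t,v)$, and use the independence of $(W_t)$ and $(\epsilon_t)$. By (C3), $EW_t|w_t-w'|^{2j}$ vanishes for $2j<d$ and is free of $w'$ for $2j=d$. The function is therefore a constant plus a term of norm $O(p^{-d/2})$ in $L^2(\nu^{\otimes q})$. Centering removes the constant, so
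$$\|\Lambda\mu^T\|_F\lesssim p^{-d/2}.$$
Since $(W_t)$ is white noise, the same argument with $2$ in place of $d$ applies to $EW_tK_0(U_{t'},v)$ for $t>t'$. This proves (K4).

*Step 3: the signal.* Let $(W_t',w_t')$ be an independent copy of $(W_t,w_t)$. In $EW_tW_t'^T|w_t-w_t'|^{2j}$, a monomial contributes only if it has degree at least $d$ in both $w_t$ and $w_t'$. Hence (S.8) gives
$$\mu\Lambda\mu^T=\sqrt q\,(2q)^{-d}\Big\{\Big|\binom{1/2}d\Big|A\Omega A^T+o(1)\Big\},$$
$$\Omega=\sum_{i\le d/2}\frac{d!\,2^{d-2i}}{i!\,i!\,(d-2i)!}\,E\big[W_tW_t'^T|w_t|^{2i}|w_t'|^{2i}(w_t^Tw_t')^{d-2i}\big].$$
Each summand is positive semidefinite. Under the hypothesis of (ii), the summand $i=0$ is positive definite.

With $\gamma_n=n/p^d$, Proposition 2 now yields constants $c_1,c_2>0$ such that
$$\frac n{\sqrt{2p}}\hat\Gamma=c_1I+N+c_2\gamma_nA\Omega A^T+O_p(\sqrt{\gamma_n})+o_p(1+\gamma_n+\|N\|).\tag{S.9}$$

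*Step 4: the noise.* Since $(Y_t)$ is white noise, $G$ has iid $N(0,Eh_th_t^T)$ rows. Its degree-one columns form a standard Gaussian $p\times q$ matrix $Z$. So $\mathcal W$ is orthogonally invariant, and
$$\mathcal W=\frac{ZZ^T-qI}{2\sqrt{pq}}+\mathcal W_2.$$
By (F4), $\|\mathcal W_2\|$ is bounded by a constant with probability tending to one. Also, $E\|\mathcal W_2\|_F^2\lesssim p\|\Lambda_2\|_F^2\lesssim1$, so $\mathcal W_2$ does not affect the limiting spectral law.

That law, $\omega$, is an affine image of the Marchenko–Pastur law with ratio $1/k_0\le1$, and it has no atoms. By Proposition 2 and Lemma 4, $\|N\|=O_p(1)$ and $N$ is $\omega$-isotropic beyond some $z_0$.

If $\gamma_n\to0$, the spectral measure of (S.9) at each column of $A$ converges weakly in probability to an atomless law. Its largest atom tends to zero, which proves (i). If $\gamma_n\to\infty$, divide (S.9) by $\gamma_n$ and apply the Davis–Kahan inequality.

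For $\hat\Gamma^{(1)}$, the kernel is a sum of $k_0$ single-lag kernels. The estimates in Steps 1–3 apply to each, with $p$ in place of $q$, and they add. The linear parts sum to $\Pi_1/(2\sqrt p)$, so Step 4 changes only by a scale factor. The matrix $\Omega$ becomes a sum over lags, which is positive definite under the single-lag hypothesis.

Finally, the hypothesis of (ii) provides a fixed $\mathbb R^s$-valued polynomial $f$ of degree $d$ with $EW_tf(w_t)^T=I_s$. As a polynomial in $U_t$, it has a bounded coefficient matrix in the basis $h$. By (C3), its terms of degree below $d$ are uncorrelated with $W_t$. Hence $\liminf\theta_s>0$. ∎

### S.7. Proof of Corollary 1

The standardized data are $ORY_t$. Here $O$ is orthogonal, and $R^{-2}$ is the second moment matrix of the $Y_t$ in the first part of the sample. The Hermite kernel is rotation invariant, so $O$ only rotates the result.

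By (F1), we may condition on the first part. By Lemma 3, we may then treat $R$ as deterministic, with
$$\|R-I\|\prec\sqrt{p/n},\qquad\|R^2-I\|_F\prec p^{(3-d)/4}.$$
Let $R$ act on each lag. Comparing coefficients in
$$e^{x^TRu-|x|^2/2}=e^{(Rx)^Tu-|Rx|^2/2}\,e^{x^T(R^2-I)x/2}$$
gives $h_d(Ru)=\sum_{j\le d/2}B_jh_{d-2j}(u)$, where $\|B_0-I\|\prec\sqrt{p/n}$ and $\|B_j\|\lesssim\|R^2-I\|_F^j$.

Put $c_0=|B_1|^2$ if $d=2$, and $c_0=0$ otherwise. The kernel $K(u,v)=\{H_d(Ru,Rv)-c_0\}/\sqrt D$ has
$$\sqrt D\,\Lambda=B_0^TB_0+\mathcal R,$$
where the first term acts on the degree-$d$ coordinates. The matrix $\mathcal R$ has rank $O(p^{d-2})$. Its norm is $\prec p^{1/4}$ for $d=2$, and $\prec1$ for $d\ge3$.

It follows that $\|\Lambda\|+\|\mathcal R\|_F/\sqrt D\prec p^{-3/4}$ and $\tau(\Lambda-\Pi_d/\sqrt D)\to0$. With Lemma 2, this verifies (K1), (K2) and (K4). By Mehler's formula, $q^{-d/2}H_d(u,v)$ is a polynomial with bounded coefficients in $u^Tv/\sqrt q$ and $(|u|^2+|v|^2)/q$. Since $U_t^TR^2U_{t'}\prec\sqrt p$ for $t\ne t'$, (K3) also holds.

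Because $(Y_t)$ is white noise, $G$ has iid rows. By (F4), $\mathcal W$ differs by $o_p(1)$ from its value in Theorem 1. Also, $\sqrt D\,\mu\Lambda\mu^T=\Psi_d+o(1)$. This is because $\mu$ vanishes in degrees zero and one, and $\|B_j\|\to0$ for $j\ge1$ when $d\ge4$.

It remains to replace $c_0$ by the sample average of the kernel. By (K3) and (F1), the average of $K$ over $t\ne t'$ is
$$(Eh_t)^T\Lambda Eh_t+O_p(p^{o(1)}n^{-1/2})=O_p(p^{-2/3}).$$
Since $\|n^{-2}\sum_{t\ne t'}Y_tY_{t'}^T\|=O_p(p/n)$, the replacement changes the matrix by $O_p(\sqrt D\,p^{1/3}/n)=o_p(\sigma)$. Multiplying the responses by $R$ changes it by $o_p(1)$, and the retained sample has length $n\{1-o(1)\}$. The proof of Theorem 1(ii) now applies. ∎

### S.8. Proof of Proposition 1

By the Hahn–Banach theorem in $L^1$ of the standard normal law, there is a function $|\varphi|\le1$ that is orthogonal to all polynomials of degree less than $d$, but not to $w^d$.

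Form a sequence of independent blocks. With probability $1/2$, a block is one standard normal variable. Otherwise, it is a pair with density $1+\varphi(w_1)\mathrm{sign}(w_2)$ relative to $N(0,I_2)$. Let $(W_t)$ be the stationary concatenation.

The block pattern is an irreducible aperiodic finite Markov chain, so $(W_t)$ is geometrically $\beta$-mixing. Its joint moments of total degree at most $d$ are those of Gaussian white noise, while $EW_tW_{t-1}^d\ne0$. The required conditions follow.

By convexity, it suffices to prove the bound given the block pattern. Suppose it contains $j\le n$ complete pairs. For $A=a$, the likelihood ratio $L_a$ is the product over these pairs of $1+\varphi(a^TY_t)\mathrm{sign}(a^TY_{t+1})$.

Put $r=a^Ta'$. The inner product of the degree-$i$ Hermite components of $L_a$ and $L_{a'}$ is the degree-$i$ term of $\{1+\kappa(r)\}^j$. Here $\kappa$ is a power series that starts at $r^{d+1}$, with nonnegative coefficients summing to at most one.

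For independent uniform $a,a'$ and $2\le i\le k$, we have $E|r|^i\le(k/p)^{i/2}$. The projection of $E_aL_a-1$ onto polynomials of degree at most $k$ therefore has squared norm at most
$$\sum_{1\le i\le k/(d+1)}\binom ji E|r|^{(d+1)i}\le\sum_{i\ge1}\{n(k/p)^{(d+1)/2}\}^i\to0 .$$
The Cauchy–Schwarz inequality completes the proof. ∎
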